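\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\mP}{\hat{\mu}_{P,n}}
\newcommand{\mQ}{\hat{\mu}_{Q,m}}
\newcommand{\vP}{\hat{\sigma}^2_{P,n}}
\newcommand{\vQ}{\hat{\sigma}^2_{Q,m}}

\title{A Correction and a Short Proof of the Risk Bound for\\ Test-Time Adaptation of Batch Normalization Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This study revisits Kimura's generalization bound for test-time adaptation (TTA) of Batch Normalization (BN) statistics.
The bound is false as printed, for two separate reasons: it compares the adapted model with the unadapted one, and it uses different blending weights on its two sides.
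We give a counterexample for each.
We then prove the bound with matching weights and with the model centered at the true test mean as the baseline, keeping the original hypotheses and constants.
For a nonrandom weight, the proof is a single exponential-moment calculation for the blended mean.
It quotes no concentration theorem, uses no Edgeworth expansion, and gives a smaller bound with no skewness term.
Data-dependent weights, and an asymptotically sharp comparison with the unadapted model, follow by the triangle inequality.
\end{abstract}

\section{Introduction}
A Batch Normalization (BN) layer~\citep{ioffe} centers and rescales an activation with statistics stored during training.
Under distribution shift, a common form of test-time adaptation (TTA) blends these statistics with those of a test batch.
Schneider et al.~\citep{schneider} analyze such a blend by bounding its expected squared Wasserstein distance from the true test statistics.
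Kimura~\citep{kimura} goes on to state a high-probability bound on the risk of the adapted model.
That bound, Theorem~3.3 of~\citep{kimura}, is the paper's guarantee on predictive performance, and we take it as the main theorem.
The only argument for it that we know is the original one.
It applies Bernstein's inequality to each sample, takes a union bound, adds a skewness term motivated by an Edgeworth expansion, passes to the risk by Lipschitz continuity, and substitutes an optimized weight.

The printed statement admits counterexamples, so we cannot prove it at its printed strength.
We prove the corrected statement, in a stronger form and by a shorter route.
The idea is to treat the blended mean as one sum of $n+m$ independent terms.
Its bias is known exactly, and one exponential moment controls its fluctuation.

The tools are classical.
The calculation is the standard one behind Bernstein's inequality, in the form of Birg\'e and Massart~\citep{birge} (see also~\citep[Theorem~2.10]{blm}), and we carry it out in full.
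The Lipschitz step is taken from~\citep{kimura}, as is the two-sample event that we use for data-dependent weights.
That recentering can increase the risk is also known~\citep{burns,jhawar}, and our first counterexample is a simple instance of this effect.

\subsection{Practical Relevance of the Results}
Proposition~\ref{prp:counter} shows that accurate test statistics do not make adaptation safe.
What they guarantee, by Theorem~\ref{thm:main}, is a risk close to that of the exactly centered model.
Corollary~\ref{cor:uniform} allows the weight to be tuned on the same data and bounds the possible harm relative to not adapting.
Finally, Proposition~\ref{prp:onestep} gives a short treatment of the other theorem highlighted in the introduction of~\citep{kimura}, on one-step M-estimation, which also needs a correction.

\section{Preliminary}
Let $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_m\sim Q$ be mutually independent real random variables with $|X_i|,|Y_j|\le B$ almost surely.
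Write $\mu_P,\sigma_P^2,\kappa_{3,P}$ for the mean, variance and third cumulant of $P$, and $\mP,\vP$ for the mean and variance of the empirical distribution of the $X_i$.
The notation for $Q$ is analogous.
Put
\[
\Delta_\mu=\mu_Q-\mu_P,\qquad \mu(\lambda)=\lambda\mP+(1-\lambda)\mQ,\qquad \lambda\in[0,1].
\]

The risk is not defined explicitly in~\citep{kimura}.
Following the proof given there, we adapt the mean and keep the training variance.
The test risk of the model centered at $\mu$ is then
\[
\Risk(\mu)=\E_{(Y,W)}\,\ell\Biggl(\gamma\frac{Y-\mu}{\sqrt{\vP+\epsilon}}+\beta,\;W\Biggr),
\]
where $\epsilon>0$ and $(Y,W)$ is a fresh test activation with its label.
The loss $\ell$ includes any later layers and is $L$-Lipschitz in its first argument, and the risk is assumed finite.
Hence, for all $\mu$ and $\nu$,
\begin{equation}\label{eq:lip}
|\Risk(\mu)-\Risk(\nu)|\le K|\mu-\nu|,\qquad K=\frac{L|\gamma|}{\sqrt{\vP+\epsilon}}.
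\end{equation}

Fix $\delta\in(0,1)$. The quantities in Kimura's bound are
\begin{align*}
A&=\frac{\sigma_Q^2}{m}-\frac12\Bigl(\frac{\kappa_{3,P}}{n^{3/2}}+\frac{\kappa_{3,Q}}{m^{3/2}}\Bigr),
&V&=\Delta_\mu^2+\frac{\sigma_P^2}{n}+\frac{\sigma_Q^2}{m},\\
t_P&=\sqrt{\frac{2\sigma_P^2\ln(4/\delta)}{n}}+\frac{2B\ln(4/\delta)}{3n},
&t_Q&=\sqrt{\frac{2\sigma_Q^2\ln(4/\delta)}{m}}+\frac{2B\ln(4/\delta)}{3m},\\
D(\lambda)&=\lambda(|\Delta_\mu|+t_P)+(1-\lambda)t_Q,
&S(\lambda)&=\frac{1}{6V^{3/2}}\Bigl[\lambda\frac{|\kappa_{3,P}|}{n^{3/2}}+(1-\lambda)\frac{|\kappa_{3,Q}|}{m^{3/2}}\Bigr].
\end{align*}
Let $\lambda_0=A/V$, and let $\hat\lambda$ be the same ratio with $\vP,\vQ$ in place of $\sigma_P^2,\sigma_Q^2$.
As in~\citep{kimura}, these two weights are used only when they are defined and lie in $[0,1]$.
In this notation, Theorem~3.3 of~\citep{kimura} asserts that, with probability at least $1-\delta$,
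\begin{equation}\label{eq:printed}
\Risk(\mu(\hat\lambda))\le \Risk(\mP)+K\{D(\lambda_0)+S(\lambda_0)\}.
\end{equation}

\section{Main Results}
We first identify what must change in Eq.~\eqref{eq:printed}, and then state the corrected bound.
All proofs are in Appendix~\ref{app:proofs}.

\subsection{Counterexamples to the Printed Bound}
The argument in~\citep{kimura} estimates the distance from the adapted mean to $\mu_Q$, but concludes with a comparison to the model centered at $\mP$.
Its last step also identifies $\hat\lambda$ with $\lambda_0$.
Each of these steps fails even when the other is repaired.

\begin{proposition}\label{prp:counter}
Let $P$ be uniform on $\{-1,1\}$, let the label equal the activation, and take $\ell(z,w)=|z-w|$, $L=1$, $B=2$, $\beta=0$ and $\gamma=\sqrt{1+\epsilon}$.
\begin{enumerate}
\item[(i)] Let $Q$ be uniform on $\{0,2\}$ and let $n,m\to\infty$.
Then Eq.~\eqref{eq:printed} fails with probability tending to $1$, even if $\hat\lambda$ is replaced by $\lambda_0$.
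\item[(ii)] Let $Q=P$, $m=2$ and $n\to\infty$.
Then Eq.~\eqref{eq:printed} fails with probability at least $1/2-o(1)$, even if $\Risk(\mP)$ is replaced by $\Risk(\mu_Q)$.
\end{enumerate}
\end{proposition}

In both examples the third cumulants vanish, so the weights lie in $[0,1]$ and the sign condition used to derive them in~\citep{kimura} holds.
On the failure events the excess risk tends to $1$ while the claimed bound on it tends to $0$, so no constant factor repairs the statement.
The examples also survive if the baseline is read as the risk on the training distribution.

\subsection{Generalization Bound for BN TTA}
We therefore take $\Risk(\mu_Q)$ as the baseline and use the same weight on both sides.
No further assumption is needed.

\begin{theorem}\label{thm:main}
For a nonrandom $\lambda\in[0,1]$, put
\begin{gather*}
v=\frac{\lambda^2\sigma_P^2}{n}+\frac{(1-\lambda)^2\sigma_Q^2}{m},\qquad
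c=\frac{2B}{3}\max\Bigl\{\frac{\lambda}{n},\frac{1-\lambda}{m}\Bigr\},\\
t(\lambda,\delta)=\sqrt{2v\ln(2/\delta)}+c\ln(2/\delta).
\end{gather*}
With probability at least $1-\delta$,
\begin{equation}\label{eq:mean}
|\mu(\lambda)-\mu_Q|\le\lambda|\Delta_\mu|+t(\lambda,\delta),
\end{equation}
and on this event
\begin{equation}\label{eq:main}
|\Risk(\mu(\lambda))-\Risk(\mu_Q)|\le K\{\lambda|\Delta_\mu|+t(\lambda,\delta)\}\le K D(\lambda).
\end{equation}
\end{theorem}

Since $S\ge0$ on $[0,1]$, the choice $\lambda=\lambda_0$ gives the corrected form of Eq.~\eqref{eq:printed}, with exactly the printed error term:
\[
\Risk(\mu(\lambda_0))\le\Risk(\mu_Q)+K\{D(\lambda_0)+S(\lambda_0)\}.
\]
Neither the skewness term nor the optimality of the weight plays any role.

\begin{remark}
Treating the blend as one sum adds variances, whereas treating the samples separately adds standard deviations.
For example, if $n=m$, $\sigma_P=\sigma_Q$ and $\lambda=1/2$, then $t(\lambda,\delta)$ is smaller than $\lambda t_P+(1-\lambda)t_Q$ by a factor of at least $\sqrt2$.
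\end{remark}

\begin{remark}
The form of Bernstein's inequality quoted in~\citep{kimura} requires the \emph{centered} variables to be bounded by $B$, whereas the hypothesis gives only $2B$.
Our proof uses $2B$ and still reaches the printed $t_P$ and $t_Q$.
\end{remark}

The cases $\lambda=0$ and $\lambda=1$ of Theorem~\ref{thm:main} control all weights at once.

\begin{corollary}\label{cor:uniform}
With probability at least $1-\delta$, simultaneously for all $\lambda\in[0,1]$,
\begin{align}
|\Risk(\mu(\lambda))-\Risk(\mu_Q)|&\le K D(\lambda),\label{eq:uniform}\\
|\Risk(\mu(\lambda))-\Risk(\mP)|&\le K(1-\lambda)(|\Delta_\mu|+t_P+t_Q).\label{eq:frozen}
\end{align}
In particular, both bounds hold for $\hat\lambda$ and for any other data-dependent weight in $[0,1]$.
\end{corollary}

\begin{remark}
Against the unadapted model, the shift $|\Delta_\mu|$ carries the coefficient $1-\lambda$, in place of the coefficient $\lambda$ in $D(\lambda)$.
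This coefficient cannot be lowered.
In the setting of Proposition~\ref{prp:counter}(i), both sides of Eq.~\eqref{eq:frozen} tend to $1-\lambda$ for each fixed $\lambda$, by Eq.~\eqref{eq:example} below.
\end{remark}

\begin{remark}
The printed baseline can be kept under one extra hypothesis.
Let $G=\Risk(\mu_Q)-\Risk(\mP)$.
On the event of Corollary~\ref{cor:uniform}, the difference $\Risk(\mu(\lambda))-\Risk(\mP)$ lies within $KD(\lambda)$ of $G$.
Hence
\[
\Risk(\mu(\lambda))\le\Risk(\mP)+K\{D(\lambda)+S(\lambda)\}
\]
holds there if $G\le0$, that is, if exact recentering does no harm.
It fails there if $G>K\{2D(\lambda)+S(\lambda)\}$, so the hypothesis is necessary up to the size of the error term.
\end{remark}

\subsection{One-Step M-Estimator for BN TTA}
This subsection is independent of the risk bound and does not assume bounded data.
For a score $\psi(y,\mu)$, let $\Psi_m(\mu)=m^{-1}\sum_j\psi(Y_j,\mu)$, with primes denoting derivatives in $\mu$.
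The one-step estimator and the local difference of the criterion function at a point $\mu_0$ are
\[
\hat\mu_{\mathrm{os}}=\mP-\frac{\Psi_m(\mP)}{\Psi_m'(\mP)},\qquad
\Lambda_m(h)=m\int_{\mu_0}^{\mu_0+h/\sqrt m}\Psi_m(s)\,ds.
\]
The following expansions are classical in substance; see~\citep[Section~5.7]{vdv}, and~\citep{janssen} for finer rates.
We derive the first from the usual error identity for Newton's method, which avoids expanding a quotient.

\begin{proposition}\label{prp:onestep}
Let $\psi(y,\cdot)$ be twice continuously differentiable on an open interval $I\ni\mu_0$, with $|\psi''(y,\cdot)|\le M(y)$ on $I$ and $\E M(Y)<\infty$.
Suppose that $\psi(Y,\mu_0)$ has mean zero and finite positive variance, and that $a=-\E\psi'(Y,\mu_0)$ is finite and nonzero.
Put $Z_m^*=\sqrt m\,\Psi_m(\mu_0)$.
If $\mP-\mu_0=o_P(m^{-1/4})$ as $m\to\infty$, then for each fixed $h$,
\[
\sqrt m(\hat\mu_{\mathrm{os}}-\mu_0)=\frac{Z_m^*}{a}+o_P(1),\qquad
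\Lambda_m(h)=hZ_m^*-\frac{ah^2}{2}+o_P(1).
\]
\end{proposition}

\begin{remark}
Let $b=\E\psi''(Y,\mu_0)$.
Theorem~3.11 of~\citep{kimura} adds a fixed nonzero multiple of $b(Z_m^*)^2$ to the first expansion and $bh^3/6$ to the second.
Since $Z_m^*$ has a nondegenerate normal limit, under the conditions above that theorem holds if and only if $b=0$.
For a counterexample, take $\psi(y,\mu)=y/\mu-1$, $P=Q=\mathrm{Poisson}(1)$, $\mu_0=1$ and $n=m^2$, so that $a=1$ and $b=2$.
This example also meets the stronger condition $\mP-\mu_0=o_P(m^{-1/2})$ used in the proofs of~\citep{kimura}.
\end{remark}

\section{Concluding Remarks}
\subsection{Comparison with Existing Observations}
Adapting BN statistics improves accuracy under common image corruptions~\citep{schneider}, but can reduce it under label shift~\citep{burns}.
Jhawar and Wang~\citep{jhawar} prove, in a Gaussian classification model, that the same shift of the mean can make recentering either helpful or harmful.
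The corrected bound is consistent with both outcomes.
It controls the cost of estimating $\mu_Q$, while the sign of $G$ determines whether $\mu_Q$ is a good place to center.

\subsection{Conclusion}
The generalization bound of~\citep{kimura} is false as printed, and holds with its original constants once the baseline and the weights are corrected.
Its proof then needs only one exponential moment and Lipschitz continuity.
Our bounds concern the mean of a single channel at a fixed scale.
We have not addressed adaptation of the variance or the saddlepoint results of~\citep{kimura}, on which the risk bound does not depend.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof for Proposition~\ref{prp:counter}]
Limits of random quantities are in probability.
In both cases $S=0$, $\mP\to0$ and $\vP=1-\mP^2\to1$, so $K\to1$.
Since $\Risk(\mu)=\E_Y|(K-1)Y-K\mu|$ and $|Y|\le2$,
\begin{equation}\label{eq:example}
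\sup_{\mu}\bigl|\Risk(\mu)-K|\mu|\bigr|\le2|K-1|\to0.
\end{equation}
In particular $\Risk(\mP)\to0$, and the same holds if the fresh activation is drawn from $P$.

(i) Here $\Delta_\mu=1$, $\sigma_Q^2=1$ and $\vQ\le1$, so both $\hat\lambda$ and $\lambda_0$ lie in $[0,1/m]$.
For either weight the adapted mean tends to $\mu_Q=1$, and its risk tends to $1$ by Eq.~\eqref{eq:example}.
But $D(\lambda_0)\to0$, so the right side of Eq.~\eqref{eq:printed} tends to $0$.

(ii) Here $\Delta_\mu=0$, $\lambda_0=n/(n+2)\to1$, $t_P\to0$ and $t_Q$ is constant, so $D(\lambda_0)\to0$.
Also $\Risk(\mu_Q)=\Risk(0)\to0$.
Thus the right side of Eq.~\eqref{eq:printed} tends to $0$ with either baseline.
The event $\{Y_1=Y_2,\ \vP>0\}$ has probability tending to $1/2$.
On it $\vQ=0$, so $\hat\lambda=0$ and $|\mu(\hat\lambda)|=|Y_1|=1$.
By Eq.~\eqref{eq:example}, the left side is then at least $K-2|K-1|$, which tends to $1$.
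\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
The variable $Z=\mu(\lambda)-\mu_Q+\lambda\Delta_\mu$ is the sum of the $n+m$ independent centered terms
\[
\frac{\lambda}{n}(X_i-\mu_P),\qquad \frac{1-\lambda}{m}(Y_j-\mu_Q).
\]
Each term $U$ satisfies $|U|\le3c$, and their variances sum to $v$.
Write $u=\ln(2/\delta)$ and $t=t(\lambda,\delta)$.
For Eq.~\eqref{eq:mean} it suffices to show $\Pr(|Z|>t)\le\delta$, which is trivial if $v=0$.
Otherwise put $r=\sqrt{v/(2u)}$ and $\theta=1/(c+r)$, so that
\[
v=2r^2u,\qquad t=(2r+c)u,\qquad 1-c\theta=r\theta>0.
\]
Expanding the exponential and using $\E U=0$ and $k!\ge2\cdot3^{k-2}$ for $k\ge2$, we obtain
\[
\E e^{\pm\theta U}\le1+\frac{\theta^2\,\E U^2}{2}\sum_{k\ge2}(c\theta)^{k-2}
=1+\frac{\theta\,\E U^2}{2r}\le\exp\Bigl(\frac{\theta\,\E U^2}{2r}\Bigr).
\]
Multiplying over the terms gives $\E e^{\pm\theta Z}\le e^{\theta v/(2r)}=e^{\theta ru}$.
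By Markov's inequality, for each sign,
\[
\Pr(\pm Z>t)\le e^{\theta(ru-t)}=e^{-u}=\delta/2.
\]
This proves Eq.~\eqref{eq:mean}, and Eq.~\eqref{eq:lip} gives the first inequality in Eq.~\eqref{eq:main}.
For the second, use $\sqrt v\le\lambda\sigma_P/\sqrt n+(1-\lambda)\sigma_Q/\sqrt m$ and $u\le\ln(4/\delta)$, and bound the maximum in $c$ by the sum.
These give $t\le\lambda t_P+(1-\lambda)t_Q$.
\end{proof}

\begin{proof}[Proof for Corollary~\ref{cor:uniform}]
We have $t(1,\delta/2)=t_P$ and $t(0,\delta/2)=t_Q$.
By Eq.~\eqref{eq:mean} and a union bound, with probability at least $1-\delta$,
\[
|\mP-\mu_Q|\le|\Delta_\mu|+t_P\quad\text{and}\quad|\mQ-\mu_Q|\le t_Q.
\]
On this event, for every $\lambda\in[0,1]$, the triangle inequality gives $|\mu(\lambda)-\mu_Q|\le D(\lambda)$ and
\[
|\mu(\lambda)-\mP|=(1-\lambda)|\mQ-\mP|\le(1-\lambda)(|\Delta_\mu|+t_P+t_Q).
\]
Now apply Eq.~\eqref{eq:lip}.
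\end{proof}

\begin{proof}[Proof for Proposition~\ref{prp:onestep}]
Put $d=\mP-\mu_0$ and $\bar M=m^{-1}\sum_jM(Y_j)=O_P(1)$, so that $|\Psi_m''|\le\bar M$ on $I$.
With probability tending to $1$ we have $\mP\in I$, and then $|\Psi_m'(\mP)-\Psi_m'(\mu_0)|\le\bar M|d|$.
By the law of large numbers, both derivatives therefore tend to $-a\neq0$ in probability.
Taylor's theorem at $\mP$ gives
\[
\Psi_m(\mu_0)=\Psi_m(\mP)-d\,\Psi_m'(\mP)+\tfrac12d^2\,\Psi_m''(\xi)
\]
for some $\xi\in I$. Rearranging,
\[
\sqrt m(\hat\mu_{\mathrm{os}}-\mu_0)=\frac{Z_m^*-\tfrac12\sqrt m\,d^2\,\Psi_m''(\xi)}{-\Psi_m'(\mP)}=\frac{Z_m^*}{a}+o_P(1),
\]
because $\sqrt m\,d^2=o_P(1)$ and $Z_m^*=O_P(1)$.
For the second expansion, integrating Taylor's formula for $\Psi_m$ at $\mu_0$ gives, for large $m$,
\[
\Bigl|\Lambda_m(h)-hZ_m^*-\frac{h^2}{2}\Psi_m'(\mu_0)\Bigr|\le\frac{\bar M|h|^3}{6\sqrt m}=o_P(1).\qedhere
\]
\end{proof}

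\end{document}
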